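\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newcommand{\M}{\mathcal{M}}

\begin{document}
\title{A short proof of weak consistency for nonparametric Bayes Poisson mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Counts of rare events are often modeled by a Poisson mixture with a nonparametric prior on the rates. Datta, Banerjee and Dunson showed that the true mixture lies in the Kullback--Leibler support of such a prior whenever its mixing distribution is compactly supported and lies in the weak support. We give a proof in a few lines. By Jensen's inequality, every Poisson mixture $f$ satisfies $f(j)\ge\{f(1)/j\}^j$, and dominated convergence then gives the theorem. The proof allows rates at or near zero, which the original argument excludes. It also works unchanged when compact support is weakened to a finite $\lambda\log(1+\lambda)$ moment, and we show that this condition is the best possible for general priors.
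\end{abstract}

\section{Introduction}\label{sec:intro}

Poisson mixtures are a standard model for over-dispersed counts, such as the numbers of rare variants in segments of a genome. \citet{datta2023} built a multiresolution test for such data on a Dirichlet process mixture of Poissons. Their main theoretical result, Theorem~1 of their paper, states that a compactly supported mixing distribution in the weak support of the prior yields a mixture in its Kullback--Leibler (K-L) support. Weak consistency of the posterior follows by the theorem of \citet{schwartz1965}. In this note, we derive their result from one elementary inequality.

\medskip
\textbf{Motivation} The original proof adapts the argument of \citet[Theorem~3]{ghosal1999} for Gaussian mixtures. It encloses the true rates in an interval $[l,u]$ with $l>0$, restricts attention to mixing distributions that give this interval mass above $1/2$, and cuts the divergence into a finite sum and a tail. The tail is bounded using the extreme values of the kernel on $[l,u]$. The finite sum needs a second set of mixing distributions, defined through a positive lower bound on the kernel. \citet[Lemma~3]{wu2008} carry out the same scheme for general kernels. \citet{favaro2026} obtain much finer conclusions, namely contraction rates for Dirichlet process mixtures of Poissons, and they too split the divergence and keep the rates in a compact subset of $(0,\infty)$. All these arguments bound the mixture from below by bounding the kernel from below. Such a bound degenerates as the rate approaches zero, a case of particular interest for rare events.

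We instead bound every probability of a positive count from below by the probability of the count one. This bound holds for all mixing distributions, so there is no need to locate their mass. The ingredients are classical. The numbers $j!f(j)$ attached to a Poisson mixture form a moment sequence \citep[see, e.g.,][Lemma~2]{devroye2021}, and our bound is a weak form of Lyapunov's inequality for that sequence. Jensen's inequality is a familiar way to bound Gaussian mixtures from below \citep[e.g.,][]{wuyang2020}. In \citet[Lemma~C.4]{em2026} it is combined with dominated convergence to prove continuity of a Gaussian population log-likelihood, along mixing distributions with bounded second moments. No moment bound holds on a weak neighborhood, so we apply Jensen's inequality to the bounded function $\lambda e^{-\lambda}$, whose integral is weakly continuous.

After fixing notation (Section~\ref{sec:model}), we give the complete proof (Section~\ref{sec:main}). We then show that the same proof covers every true mixing distribution for which the theorem holds with an arbitrary prior (Section~\ref{sec:sharp}).

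\section{Modeling Framework}\label{sec:model}

Write $\M$ for the probability measures on $[0,\infty)$ with the topology of weak convergence, which is metrizable. Everything below also holds with $(0,\infty)$ as the space of rates. For $P\in\M$, put
\[
f_P(j)=\int p_\lambda(j)\,dP(\lambda),\qquad p_\lambda(j)=\frac{\lambda^je^{-\lambda}}{j!},\qquad j=0,1,2,\ldots,
\]
with $0^0=1$. The model draws $P$ from a Borel prior $\Pi$ on $\M$ and then draws counts independently from $f_P$. A measure $P_0$ is in the \emph{support} of $\Pi$ if each of its open neighborhoods has positive prior probability.

The true mass function is $f_0=f_{P_0}$. Its K-L neighborhoods are the Borel sets
\[
K_\epsilon(f_0)=\{P\in\M: D(f_0\|f_P)<\epsilon\},\qquad
D(f_0\|f_P)=\sum_{j:\,f_0(j)>0}f_0(j)\log\frac{f_0(j)}{f_P(j)}.
\]
The statement in \citet{datta2023} calls $K_\epsilon(f_0)$ a weak neighborhood, but their proof concerns the K-L neighborhood. We use the latter. This is the stronger reading, since by Pinsker's inequality every weak neighborhood of $f_0$ contains a K-L neighborhood.

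\section{Theoretical Properties: Weak Consistency}\label{sec:theory}

\subsection{Compactly supported mixtures of Poissons}\label{sec:main}

\begin{theorem}[\citealp{datta2023}]\label{th:kl}
Suppose that $P_0\in\M$ has compact support and lies in the support of $\Pi$, and let $f_0=f_{P_0}$. Then $\Pi(K_\epsilon(f_0))>0$ for every $\epsilon>0$.
\end{theorem}

The prior is otherwise arbitrary, and the support of $P_0$ may contain zero.

\begin{proof}
For any $P\in\M$ and $j\ge1$, the bounds $e^{-\lambda}\ge e^{-j\lambda}$ and $j!\le j^j$, followed by Jensen's inequality, give
\begin{equation}\label{eq:key}
f_P(j)\;\ge\;\int\left(\frac{\lambda e^{-\lambda}}{j}\right)^{j}dP(\lambda)\;\ge\;\left(\frac{f_P(1)}{j}\right)^{j}.
\end{equation}

It suffices to show that $D(f_0\|f_{P_n})\to0$ whenever $P_n\to P_0$ weakly, for then $K_\epsilon(f_0)$ contains a neighborhood of $P_0$. Since $p_\lambda(j)$ is bounded and continuous in $\lambda$, we have $f_{P_n}(j)\to f_0(j)$, so each term of $D(f_0\|f_{P_n})$ tends to zero. If $P_0$ is the point mass at zero, there is only one term and we are done. Otherwise $a=f_0(1)/2$ is positive, and $f_{P_n}(1)\ge a$ for all large $n$. For these $n$ and all $j\ge1$, \eqref{eq:key} places both $f_0(j)$ and $f_{P_n}(j)$ in $[(a/j)^j,1]$, whence
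\begin{equation}\label{eq:dom}
\left|\log\frac{f_0(j)}{f_{P_n}(j)}\right|\;\le\; j\log\frac ja\;\le\;\frac{j^2}{a}.
\end{equation}
As $\sum_j j^2f_0(j)=\int(\lambda+\lambda^2)\,dP_0(\lambda)<\infty$, dominated convergence gives $D(f_0\|f_{P_n})\to0$.
\end{proof}

The statistical consequences follow in the usual way. Schwartz's theorem states that if $\Pi(K_\epsilon(f_0))>0$ for all $\epsilon>0$, then the posterior probability of each weak neighborhood of $f_0$ tends to one almost surely under independent sampling from $f_0$ \citep[Theorem~4.4.2]{ghosh2003}. The support of a Dirichlet process consists of all $P$ whose support is contained in that of the base measure \citep[Theorem~3.2.4]{ghosh2003}. With a Gamma base measure, the posterior is therefore weakly consistent for every compactly supported $P_0$.

\medskip
\textbf{Consistency over multiple resolutions} \citet{datta2023} also aggregate the mass functions of the $m$ intervals at a given resolution, using joint convexity of the divergence. This step can be read off from Theorem~\ref{th:kl} itself. Give $P_1,\ldots,P_m$ independent priors whose supports contain the compactly supported true measures $P_{0,1},\ldots,P_{0,m}$, respectively. Averaging is weakly continuous, so the compactly supported measure $\bar P_0=m^{-1}\sum_pP_{0,p}$ lies in the support of the law of $\bar P=m^{-1}\sum_pP_p$. Since $P\mapsto f_P$ is linear, Theorem~\ref{th:kl} shows that
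\[
D\Big(\frac1m\sum_{p=1}^m f_{P_{0,p}}\,\Big\|\,\frac1m\sum_{p=1}^m f_{P_p}\Big)=D(f_{\bar P_0}\|f_{\bar P})<\epsilon
\]
with positive prior probability. For the unnormalized sums used in their paper, replace $\epsilon$ by $\epsilon/m$.

\subsection{Mixtures with unbounded rates}\label{sec:sharp}

Compact support was used only to sum the bound \eqref{eq:dom}. Keeping the middle term of that bound gives the exact range of validity of the theorem. The necessity below has a Gaussian counterpart in the second moment condition that \citet{nguyen2026} studies for K-L approximation by finite mixtures.

\begin{theorem}\label{th:sharp}
Let $P_0\in\M$ and $f_0=f_{P_0}$. If
\begin{equation}\label{eq:moment}
\int\lambda\log(1+\lambda)\,dP_0(\lambda)<\infty,
\end{equation}
then $\Pi(K_\epsilon(f_0))>0$ for every $\epsilon>0$ and every prior $\Pi$ whose support contains $P_0$. If \eqref{eq:moment} fails, there is a prior with support $\M$ such that $\Pi(K_\epsilon(f_0))=0$ for every $\epsilon>0$.
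\end{theorem}

\begin{proof}
Let $X$ be Poisson with mean $\lambda$, and set $0\log0=0$. The identity $jp_\lambda(j)=\lambda p_\lambda(j-1)$ and two applications of Jensen's inequality give
\[
\lambda\log\lambda\;\le\; E(X\log X)\;=\;\lambda E\log(1+X)\;\le\;\lambda\log(1+\lambda).
\]
The outer terms differ by at most one. Hence \eqref{eq:moment} is equivalent to $\sum_{j\ge1}f_0(j)\,j\log j<\infty$. When this holds, the bound $j\log(j/a)$ in \eqref{eq:dom} is summable against $f_0$, and the proof of Theorem~\ref{th:kl} applies.

Suppose now that the series diverges, and let $P$ be supported in some interval $[0,u]$. Then $f_P(j)\le u^j/j!\le(eu/j)^j$ for $j\ge1$. The inequality $x\log(x/y)\ge x-y\ge-y$, with $x=f_0(j)$ and $y=j^{j/2}f_P(j)$, yields
\[
f_0(j)\log\frac{f_0(j)}{f_P(j)}\;\ge\;\frac12 f_0(j)\,j\log j-\left(\frac{eu}{\sqrt j}\right)^{j},\qquad j\ge1,
\]
where the left side is $+\infty$ if $f_P(j)=0$. The subtracted terms are summable, so $D(f_0\|f_P)=\infty$. The finitely supported probability measures with positive rational atoms and rational weights form a countable dense subset of $\M$. A prior that is concentrated on this set and charges each of its points has the required properties.
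\end{proof}

\section{Conclusive remarks}

Inequality \eqref{eq:key} controls all the terms of the divergence with $j\ge1$ through the single weakly continuous quantity $f_P(1)$. It replaces the enclosing interval, the restriction on the mass of $P$ and both kernel estimates of the original proof, and the remaining passage to the limit is routine. The proof covers zero-inflated mixtures and, by Theorem~\ref{th:sharp}, negative binomial and Poisson-lognormal distributions, whose mixing distributions are unbounded. The argument is qualitative and gives no contraction rate. The necessity of \eqref{eq:moment} concerns K-L support for all priors at once: a particular prior may accommodate heavier tails, and failure of K-L support does not by itself imply inconsistency.

\end{document}
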